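# Two-Parameter Linear Programs Can Need Superpolynomially Many Bases per Linear Piece

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear program with a parametric right-hand side is traditionally solved by listing bases whose optimality regions cover the parameter set. We show that with two parameters every such list can be superpolynomially long, although the optimal value function has a single linear piece. Our instances are dual degenerate, have $n$ variables and size polynomial in $n$, and have the same optimal partition at every point of the plane. Every cover contains $n^{\Omega(\log n)}$ bases. Hence no method that reports its answer by bases runs in time polynomial in the input size and the number of linear pieces, whatever its pivot rule. We also prove a bound of Kalai–Kleitman type for any fixed number of parameters: all but a fraction $\varepsilon$ of the volume of a bounded full-dimensional linear piece can be covered by $\varepsilon^{-O(1)}n^{O(\log n)}$ bases.

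**Key Words.** Parametric linear programming, Degeneracy, Optimal bases, Optimal partitions, Output-sensitive complexity.

**1. Introduction.** We consider a linear programming (LP) problem whose right-hand side depends on a vector $z\in\mathbf R^p$ of parameters:

$$(P_z)\qquad \varphi(z)=\min\{c^Tx\mid Ax=b+Hz,\ x\ge0\}.$$

Here $A$ is an $m\times n$ matrix of rank $m\ge1$, $H$ is an $m\times p$ matrix, and we write $d=n-m$. Where it is finite, $\varphi$ is convex and piecewise linear. The methods that descend from Gass and Saaty [9] and Gal and Nedoma [8] produce a list of bases such that, for each $z$ of interest, one of them is optimal. We call such a list a *cover*.

A cover has at least as many members as $\varphi$ has linear pieces, and this number can be exponential [14]. One should therefore measure the work against the input size and the number of pieces together. For $p=1$, Adler and Monteiro [1] achieved a running time polynomial in these two quantities by replacing bases with optimal partitions. They also observed that, under degeneracy, a single piece may have covers with exponentially many members. This leaves a basic question. Is a long cover merely the result of a poor choice among the optimal bases, or can every cover of a piece be long?

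For one parameter, a shortest cover of a piece is bounded by the diameter of a polyhedron (Proposition 2.2). A superpolynomial example would thus refute the polynomial Hirsch conjecture. Nemesch et al. [15, Lemma 10] show that a constant value function can need arbitrarily many bases when the instance is allowed to grow. Black and Xue [4] construct polytopes on which all coherent monotone paths are exponentially long. In our terms, every fixed generic tie-breaking objective then gives an exponential cover. Their result does not apply to covers that switch between objectives. For several parameters, lexicographic tie-breaking is the standard way to handle degeneracy [10].

We answer the question for $p\ge2$. For all $k\ge2$ and $r\ge1$ we construct a two-parameter problem with $d=3^r-1$ and $n=(k+3)d/2$ that has one linear piece and one optimal partition, and in which every cover has at least $k^r$ members. The choice $k=3^r$ gives $n^{(\log_3n)/4}$ bases. For fixed $d$ the bound is of order $n^{\log_3(d+1)}$, whereas $O(n)$ bases suffice for a piece of a one-parameter problem. The bound needs no complexity assumption, and it allows overlapping regions and arbitrary choices of bases. So with two parameters, bases themselves are an obstacle to solving the problem in time polynomial in the input size and the number of pieces.

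In the other direction, we show for every fixed $p$ that $\varepsilon^{-O(1)}n^{O(\log 2d)}$ bases cover all but a fraction $\varepsilon$ of a bounded full-dimensional piece. We do not prove a matching upper bound for exact covers.

Several ingredients have a history. Repeated folding is the mechanism behind the examples of Murty [14], the deformed products of Amenta and Ziegler [2], and the polygons of Ben-Tal and Nemirovski [3]. A recursion that gains a factor $k$ from a constant number of copies occurs in Carstensen's bound for parametric shortest paths [5]. These constructions make the *optimal* solution change often. Our task is to make *every* basic feasible solution change often. The upper bound adapts the halving argument of Kalai and Kleitman [12], in the form given by Eisenbrand et al. [6].

Section 2 collects notation and background. Section 3 proves the lower bound, and Section 4 proves the upper bound. Section 5 contains some remarks.

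**2. Problem Description and Some Background.**

*2.1. Notation.* For $J\subseteq\{1,\dots,n\}$, let $A_J$ be the corresponding column submatrix, and let

$$\Gamma(J)=\{z\mid A_Jx_J=b+Hz\text{ for some }x_J\ge0\}.$$

This set is convex. A *basis* is an $m$-element set $B$ with $A_B$ nonsingular. It is *feasible* at $z$ if $z\in\Gamma(B)$, and *optimal* at $z$ if it is also dual feasible. The *region* of $B$ is the set of $z$ at which it is optimal. The optimal partition at $z$ separates the variables that are positive in some optimal solution from the others. A *convex body* is a compact convex set with nonempty interior. Logarithms have base 2 unless another base is shown.

*2.2. Inequality Form.* Consider a system $Gy\ge h(z)$, where $G$ is an $n\times d$ matrix of rank $d$ and $h$ is affine. Choose $A$ of full row rank with kernel equal to the range of $G$. The slack vectors $x=Gy-h(z)$ of the solutions are then exactly the solutions of $Ax=-Ah(z)$, $x\ge0$. For integer data, an integer matrix $A$ can be computed in polynomial time.

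A set $B$ is a basis exactly when the $d$ rows of $G$ outside $B$ are linearly independent. We call such a set of rows a *cobasis*. It is feasible when the point that satisfies these rows with equality is a solution, and this point is then a vertex. If a system consists of subsystems with disjoint variables, its feasible cobases are the unions of one feasible cobasis of each subsystem.

*2.3. Covers of a Linear Piece.* On a linear piece, the objective can be eliminated.

PROPOSITION 2.1. *Suppose that $\varphi$ is finite and affine on a convex body $\Lambda$. Then there is a set $J_0$ such that $A_{J_0}$ has rank $m$, $\Lambda\subseteq\Gamma(J_0)$, and every basis contained in $J_0$ is dual feasible.*

PROOF. Let $\pi$ be the dual solution of a basis that is optimal at an interior point of $\Lambda$, and let $J_0=\{j\mid A_j^T\pi=c_j\}$. The affine function $\pi^T(b+Hz)$ is at most $\varphi(z)$, with equality at that point. Hence equality holds on all of $\Lambda$. By complementary slackness, the optimal solutions for $z\in\Lambda$ are supported in $J_0$. Every basis in $J_0$ has dual solution $\pi$. □

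The graph of a pointed polyhedron of dimension $e\ge1$ with $f$ facets has diameter at most $f^{2+\log e}$ [12] and at most $2^{e-1}f$ [13], [6]. This gives the following benchmark.

PROPOSITION 2.2. *If $p=1$, an interval $[\alpha,\beta]$, $\alpha<\beta$, on which $\varphi$ is finite and affine has a cover with at most $\min\{(n+2)^{2+\log(d+1)},\,2^d(n+2)\}$ bases.*

PROOF. The polyhedron $\{(x,z)\mid A_{J_0}x=b+Hz,\ x\ge0,\ \alpha\le z\le\beta\}$ is pointed. It has dimension at most $d+1$ and at most $n+2$ facets. Take a shortest path from a vertex with $z=\alpha$ to a vertex with $z=\beta$, and consider an edge of the path on which $z$ is not constant. The columns of the variables that are positive inside this edge are independent, since a dependence would give a second direction within the edge. They extend to a basis in $J_0$, which is optimal on the range of $z$ along the edge. These ranges cover $[\alpha,\beta]$. □

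**3. A Lower Bound for Two Parameters.** In this section $z=(\lambda,\mu)$. Our main result is the following.

THEOREM 3.1. *Let $k\ge2$ and $r\ge1$ be integers, and put $d=3^r-1$ and $n=(k+3)d/2$. There are integer data $A,b,H$, with $n$ variables, $n-d$ equations, two parameters, and size polynomial in $n$, such that:*

(a) *For every $z\in\mathbf R^2$ there is a strictly positive feasible solution. Thus, for $c=0$, we have $\varphi\equiv0$ and the optimal partition is the same for all $z$.*

(b) *There are $k^r$ points in the rectangle $\Lambda=[0,k]\times[-6k^2,0]$ such that no basis is feasible at two of them.*

The plan is to extract $r$ digits from $\lambda$, one at a time, by composing sawtooth functions. A sawtooth is a difference of two convex functions, and each of these is represented by inequalities $u\ge f(T)$. The difficulty is that these inequalities may be slack. A basis can use the slack to hold the next argument $T$ at a breakpoint, and then it no longer follows $\lambda$.

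We prevent this with one more inequality, a *guard*, which takes over as soon as the earlier inequalities have noticeable slack. To measure their slack linearly, one must know the exact value of a nonlinear function of $\lambda$. At the points in (b), the second parameter supplies this value. Lemma 3.1 selects the points, Lemma 3.2 analyzes one guard, and Lemma 3.3 carries out the induction.

For $i=0,\dots,k$ and $a\in\{0,1\}$, define

$$g_i(t)=2it-i^2+2=t^2+2-(t-i)^2,\qquad f_a(t)=\max\{g_i(t)\mid i\equiv a \pmod 2\}.$$

Each $f_a$ is Lipschitz on $\mathbf R$ with constant $2k$. If $j\in\{0,\dots,k-1\}$ and $j<t<j+1$, the maximum defining $f_a(t)$ is attained only by the member of $\{j,j+1\}$ of parity $a$. It follows that

$$1\le f_a(t)\le k^2+2\le\tfrac32k^2\qquad(0\le t\le k).\tag{3.1}$$

Let $\Sigma$ be a system in inequality form, and let $T$ and $S$ be affine functions of its variables and of $z$. The *gate of parity $a$* over $(\Sigma,T,S)$ is obtained by adding a new variable $u$ and the inequalities

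$$u\ge g_i(T)\quad(0\le i\le k,\ i\equiv a\!\!\pmod 2),\qquad u\ge S.$$

We call the first group the *lines* of the gate and the last inequality its *guard*. Put

$$q=128rk^4,\qquad K_l=q^{2^{r-l}}\quad(l=0,\dots,r),$$

so that $K_{l-1}=K_l^2$.

We define triples $(\Sigma_l,T_l,S_l)$ recursively. The system $\Sigma_0$ has no variables and no inequalities, and $T_0=\lambda$, $S_0=\mu$. For $l\ge1$, take three copies of $(\Sigma_{l-1},T_{l-1},S_{l-1})$ with disjoint variables and the same parameters. The system $\Sigma_l$ consists of the following three subsystems:

- the gate of parity 0 over the first copy, with new variable $u_0$;
- the gate of parity 1 over the second copy, with new variable $u_1$;
- the third copy, unchanged.

Writing $S'$ for the function $S_{l-1}$ of the third copy, we set

$$T_l=k\left(u_0-u_1+\tfrac12\right),\qquad S_l=K_l\,(S'+u_0+u_1).$$

By induction, $\Sigma_l$ has $3^l-1$ variables and $(k+3)(3^l-1)/2$ inequalities. In the order in which the variables are introduced, the guards form a triangular matrix with unit diagonal. So the coefficient matrix has full column rank.

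LEMMA 3.1. *For every word $w=(j_1,\dots,j_r)\in\{0,\dots,k-1\}^r$ there are numbers $t_l,s_l$, $l=0,\dots,r$, such that for $l\ge1$,*

$$j_l+\tfrac14\le t_{l-1}\le j_l+\tfrac34,\qquad -6k^2\le s_{l-1}<0,$$

$$t_l=k\left(f_0(t_{l-1})-f_1(t_{l-1})+\tfrac12\right),\qquad s_l=K_l\left(s_{l-1}+f_0(t_{l-1})+f_1(t_{l-1})\right).$$

PROOF. On $[j+\frac14,j+\frac34]$ we have $f_0-f_1=\pm(2t-2j-1)$. Hence $k(f_0-f_1+\frac12)$ maps this interval onto $[0,k]$. Start with $t_r=s_r=0$ and solve the two equations backward. The bounds on

$$s_{l-1}=s_l/K_l-f_0(t_{l-1})-f_1(t_{l-1})$$

follow by induction from (3.1) and $K_l\ge2$. □

We write $z(w)=(t_0,s_0)$. This point lies in $\Lambda$.

For fixed $z$, we say that $(\Sigma,T,S)$ is *pinned at $(t,s)$ with constants $(L,\delta)$* if

$$S-s\ \ge\ L|T-t|-\delta\qquad\text{at every solution of }\Sigma,\tag{3.2}$$

$$S-s\ \le\ \delta\qquad\text{at every vertex of }\Sigma.\tag{3.3}$$

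LEMMA 3.2. *Let $\Sigma$ have full column rank, and let $(\Sigma,T,S)$ be pinned at $(t,s)$ with constants $L\ge128k^3$ and $0\le\delta\le\frac12$. Suppose that $-6k^2\le s\le0$ and $j+\frac14\le t\le j+\frac34$, where $j\in\{0,\dots,k-1\}$. Put $\eta=32k^3/L$. Then the gate of parity $a$ has the following properties:*

(a) *Every solution satisfies $u\ge f_a(t)-\eta$.*

(b) *Every feasible cobasis contains exactly one line of the gate, namely the one whose index is the member of $\{j,j+1\}$ of parity $a$.*

(c) *Every vertex satisfies $u\le f_a(t)+\eta$.*

PROOF. Let $\rho=16k^2/L$. Then $\rho<\frac14$ and $\eta=2k\rho\le\frac14$. At a solution with $|T-t|\ge\rho$, (3.2) and (3.1) give

$$S\ \ge\ -6k^2-\tfrac12+\tfrac L2\rho+\tfrac L2|T-t|\ \ge\ 2k^2-\tfrac12+2k|T-t|\ >\ f_a(t)+2k|T-t|.$$

By the Lipschitz property,

$$|T-t|\ge\rho\quad\Longrightarrow\quad S>\max\{f_a(t),f_a(T)\}.\tag{3.4}$$

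If $|T-t|\ge\rho$, then $u\ge S>f_a(t)$. Otherwise $u\ge f_a(T)\ge f_a(t)-\eta$. This proves (a).

Now take a feasible cobasis and its vertex. Suppose that it contains no line of the gate. The variable $u$ must occur in one of its rows, so it contains the guard. Its other rows then form a feasible cobasis of $\Sigma$, and (3.3) gives $u=S\le s+\delta\le\frac12$. But (a) and (3.1) give $u\ge\frac34$, a contradiction.

So the cobasis contains a line, say the one with index $i$. Then $u=g_i(T)=f_a(T)$ and $u\ge S$. By (3.4) we have $|T-t|<\rho$, and hence $j<T<j+1$. This determines $i$ as in (b). It also gives $u=f_a(T)\le f_a(t)+\eta$. Every vertex has a feasible cobasis, so (c) follows. □

The lemma controls $u$ at every vertex, but it does not preserve (3.3) for the copy under the gate. There a vertex may raise $S$ until the guard is tight. This is why $S_l$ is computed from a third copy.

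LEMMA 3.3. *Let $z=z(w)$. For $l=0,\dots,r$, the triple $(\Sigma_l,T_l,S_l)$ is pinned at $(t_l,s_l)$ with constants*

$$L_l=K_l/k,\qquad \delta_l=64\,l\,k^4/K_l.$$

*Moreover, $L_l\ge128k^3$ and $\delta_l\le\frac12$.*

PROOF. The last two bounds follow from $K_l\ge q$. For $l=0$ the solution set is a single point, at which $T_0=t_0$ and $S_0=s_0$.

Let $l\ge1$, and assume the statement for $l-1$. By Lemma 3.1, Lemma 3.2 applies to the two new gates with $\eta=32k^4/K_{l-1}$. Define

$$e_a=u_a-f_a(t_{l-1})\quad(a=0,1),\qquad e=S'-s_{l-1}.$$

Then

$$T_l-t_l=k(e_0-e_1),\qquad S_l-s_l=K_l(e+e_0+e_1).$$

Since $K_{l-1}=K_l^2$, we also have

$$K_l(\delta_{l-1}+2\eta)=\frac{K_l\cdot64\,l\,k^4}{K_{l-1}}=\delta_l.$$

At every solution, $e\ge-\delta_{l-1}$ by (3.2), and $e_a+\eta\ge0$ by Lemma 3.2(a). Hence $|e_0-e_1|\le e_0+e_1+2\eta$, and

$$S_l-s_l\ \ge\ K_l\left(|e_0-e_1|-2\eta-\delta_{l-1}\right)=L_l|T_l-t_l|-\delta_l.$$

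A vertex of $\Sigma_l$ consists of a vertex of each of its three subsystems. There $e\le\delta_{l-1}$ by (3.3), and $e_a\le\eta$ by Lemma 3.2(c). So $S_l-s_l\le\delta_l$. □

PROOF OF THEOREM 3.1. Take the standard form of $\Sigma_r$, as in Section 2.2. The coefficients of $\Sigma_r$ are integers. Since $K_1\cdots K_r<q^{2^r}$, they have $O(2^r\log q)=O(n\log n)$ bits. Thus the size is polynomial in $n$.

Each inequality is a lower bound on one variable in terms of earlier variables and $z$. Choosing the variables in order, each large enough, makes all the inequalities strict. This proves (a).

For (b), let $N$ be a cobasis of $\Sigma_r$ that is feasible at $z(w)$. It restricts to a feasible cobasis of each of the three subsystems. By Lemmas 3.3 and 3.2(b), the lines of the two newest gates that belong to $N$ are exactly those with indices $j_r$ and $j_r+1$. So $N$ determines $j_r$.

The restriction of $N$ to the third subsystem is a feasible cobasis of $\Sigma_{r-1}$, and in the same way it determines $j_{r-1}$. Continuing, we see that $N$ determines $w$. Every $z(w)$ has a feasible cobasis, so the $k^r$ points $z(w)$ are distinct and no cobasis is feasible at two of them. □

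Since optimal bases are feasible, we obtain the bounds announced in the introduction.

COROLLARY 3.1. *For the instances of Theorem 3.1 with $c=0$, or with any other $c$ for which $\varphi$ is finite, every cover of $\Lambda$ has at least $(2n/d-3)^{\log_3(d+1)}$ members. For $k=3^r$ it has at least $n^{(\log_3n)/4}$ members. In particular, no algorithm that outputs a cover for two-parameter problems runs in time polynomial in the input size and the number of linear pieces of $\varphi$.*

PROOF. The first number equals $k^r$. For $k=3^r$ we have $n\le9^r$, so $n^{(\log_3n)/4}\le3^{r^2}=k^r$. For $c=0$ there is a single piece. □

The result does not depend on unbounded feasible sets or on large coefficients.

COROLLARY 3.2. *Each of the following properties is attained by an instance of size polynomial in $n$ that is feasible on $\Lambda$ and has no basis feasible at two of the points $z(w)$:*

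(a) *All feasible sets are bounded.*

(b) *All entries of $A$, $b$, and $H$ belong to $\{0,\pm1,\pm2\}$.*

PROOF. For (a), take two copies of $\Sigma_r$. Add one inequality that bounds the sum of all their slack variables by a constant. A constant of polynomial size preserves feasibility at the four corners of $\Lambda$, and hence on $\Lambda$. A cobasis has $2d$ rows, of which at most one is new and at most $d$ come from each copy. So it contains a full cobasis of one copy, and it is feasible at no more than one $z(w)$.

For (b), introduce nonnegative variables $v_0=1$, $v_1=\lambda$, $v_2=-\mu$, and use them to make the original equations homogeneous. For each variable, introduce its multiples by $2,4,8,\dots$ through doubling equations, and expand every coefficient in binary. Each new variable comes with one new equation, so $d$ is unchanged.

At $z(w)$ the variables $v_0,v_1,v_2$ are positive. The $d$ nonbasic variables of a feasible basis are therefore multiples of original variables. Their vanishing determines the solution, so these original variables form a feasible cobasis of $\Sigma_r$. This cobasis determines $w$. □

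Products of copies give two further extensions. The first shows that nearly basic solutions do not help.

COROLLARY 3.3. (a) *For each integer $s\ge0$ there is a two-parameter instance with $(s+1)n$ variables, feasible for all $z$, in which no set $\Gamma(J)$ with $\dim\ker A_J\le s$ contains two of the points $z(w)$.*

(b) *For each $p\ge2$ there is a $p$-parameter instance with $\lfloor p/2\rfloor n$ variables and $\varphi\equiv0$ in which every cover of $\mathbf R^p$ has at least $k^{r\lfloor p/2\rfloor}$ members.*

PROOF. For (a), take $s+1$ copies with the same parameters. In one of the copies, the columns of $J$ are independent. They extend to a basis of that copy, which is feasible on $\Gamma(J)$. For (b), give each of $\lfloor p/2\rfloor$ copies its own pair of parameters. □

**4. An Upper Bound for Almost All Parameters.** We now show that quasi-polynomially many bases are enough if a small fraction of each piece may be left uncovered.

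THEOREM 4.1. *For every $p\ge1$ there is a constant $C$ with the following property. Let $d\ge1$ and $0<\varepsilon<1$, and suppose that $\varphi$ is finite and affine on a convex body $\Lambda\subset\mathbf R^p$. Then there are at most $\varepsilon^{-C}n^{C\log(2d)}$ bases whose regions cover $\Lambda$, except for a set of volume at most $\varepsilon\operatorname{vol}\Lambda$.*

We shall repeatedly pass to a smaller cube of parameters and to a smaller set of columns. Lemma 4.1 supplies nested configurations of small cubes. Lemma 4.2 uses them to reduce by a constant factor the number of columns that can still be deleted. Lemma 4.3 keeps track of the uncovered volume.

Let $J_0$ be as in Proposition 2.1. Put $\theta=2^{-p-1}$, and let $M$ be the least power of two with

$$M^{1/2}\ge p\,2^{p+1+2^p}(d+1).$$

All cubes are closed and parallel to the axes. The *cells* of a cube are the $M^p$ congruent cubes into which it divides.

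LEMMA 4.1. *Let $D$ be a set of at least $M^{p-\theta}/2$ cells of a cube. There are nonempty subsets $D_0,\dots,D_d$ of $D$, each with at most $2^p$ members, such that for $i<d$ every convex set meeting all cells of $D_i$ contains all cells of $D_{i+1}$.*

PROOF. Scale the cube to $[0,M]^p$, and identify $v\in\{1,\dots,M\}^p$ with the cell $\prod_h[v_h-1,v_h]$. The *corners* of a pair $(u,v)$ are the cells whose $h$th index is $u_h$ or $v_h$ for each $h$. Call the pair *good* if all its corners lie in $D$.

Apply the Cauchy–Schwarz inequality once in each coordinate, as in the box-counting argument of Erdős [7]. It shows that the fraction of good pairs is at least

$$(|D|/M^p)^{2^p}\ge2^{-2^p}M^{-1/2}.$$

Exchanging $u_h$ and $v_h$ preserves goodness. So at least $2^{-p-2^p}M^{2p-1/2}$ good pairs satisfy $u\le v$.

The pairs lie on at most $2pM^{2p-1}$ lines with direction $(1,\dots,1,-1,\dots,-1)$. By the choice of $M$, one of these lines contains $d+1$ good pairs $(u^i,v^i)$, $i=0,\dots,d$, with $u^i\le v^i$. We order them so that $u^{i+1}_h\ge u^i_h+1$ and $v^{i+1}_h\le v^i_h-1$ for all $h$. Let $D_i$ be the set of corners of $(u^i,v^i)$.

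A point $\zeta$ in a cell of $D_{i+1}$ satisfies $u^i_h\le\zeta_h\le v^i_h-1$ for all $h$. Hence every closed orthant with apex $\zeta$ contains a cell of $D_i$. A convex set that meets all these orthants contains $\zeta$. □

Call a pair $(J,Q)$ *admissible* if $J\subseteq J_0$, the matrix $A_J$ has rank $m$, and $Q$ is a cube contained in $\Gamma(J)$. An index $j\in J$ is *removable* for this pair if $A_{J\setminus\{j\}}$ has rank $m$ and $\Gamma(J\setminus\{j\})$ meets $Q$. Let $\nu(J,Q)$ be the number of removable indices.

Shrinking $J$ or $Q$ creates no new removable index. If $\nu(J,Q)=0$, then $J$ is a basis. Indeed, $J$ contains a basis that is feasible at a point of $Q$, and every index of $J$ outside this basis is removable.

LEMMA 4.2. *Let $(J,Q)$ be admissible, and let $D$ be a set of at least $M^{p-\theta}/2$ cells of $Q$. There is an admissible pair $(J',Q')$ with $J'\subseteq J$, $Q'\in D$, and*

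$$\nu(J',Q')\le(1-2^{-p})\,\nu(J,Q).$$

PROOF. Take $D_0,\dots,D_d$ from Lemma 4.1. Start with $i=0$ and $J'=J$. We maintain that $(J',Q')$ is admissible for every $Q'\in D_i$.

Suppose that some index is removable for all these pairs. Delete it from $J'$ and increase $i$ by one. The new set $\Gamma(J')$ is convex and meets all cells of the old $D_i$, so it contains all cells of the new one. At most $d$ deletions are possible, and the process therefore stops with $i\le d$.

At that point, each index that was removable for $(J,Q)$ fails to be removable for $(J',Q')$ for at least one $Q'\in D_i$. Since $|D_i|\le2^p$, one cell accounts for at least a fraction $2^{-p}$ of these indices. □

By John's theorem [11], after an affine change of parameters $\Lambda$ contains the unit ball and lies in the concentric ball of radius $p$. We assume this from now on, and we put $\tau=\lfloor2^p\ln n\rfloor+1$.

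LEMMA 4.3. *Let $U\subseteq\Lambda$ be measurable with $\operatorname{vol}U\ge\varepsilon\operatorname{vol}\Lambda$. The region of some basis meets $U$ in a set of volume at least*

$$\omega=\left(\frac{\varepsilon^2}{4p^2(2M)^\tau}\right)^{p/\theta}.$$

PROOF. For a cube $Q$ with side $\sigma$, define

$$\Phi(Q)=\operatorname{vol}(U\cap Q)/\sigma^{p-\theta}.$$

Then $\Phi(Q)\le\sigma^\theta$, and consequently

$$\operatorname{vol}(U\cap Q)\ge\Phi(Q)^{p/\theta}.\tag{4.1}$$

We first choose an initial cube. The set $\Lambda'=(1-\varepsilon/(2p))\Lambda$ has volume at least $(1-\varepsilon/2)\operatorname{vol}\Lambda$. Thus $U\cap\Lambda'$ has volume at least $(\varepsilon/2)\operatorname{vol}\Lambda$. Every point within distance $\varepsilon/(2p)$ of $\Lambda'$ belongs to $\Lambda$. In a grid with side $\varepsilon/(2p^2)$, the cubes that meet $\Lambda'$ therefore lie in $\Lambda$, and $U$ has density at least $\varepsilon/2$ in one of them. For this cube $Q$, the pair $(J_0,Q)$ is admissible and $\Phi(Q)\ge\varepsilon^2/(4p^2)$.

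Now perform the following round $\tau$ times. Given an admissible pair $(J,Q)$, first replace $Q$ by a dyadic subcube, possibly $Q$ itself, that maximizes $\Phi$. The maximum exists because $\Phi\le\sigma^\theta$. This replacement does not increase $\nu$. By maximality, each cell of the new $Q$ holds at most a fraction $M^{-(p-\theta)}$ of the volume of $U\cap Q$.

Let $D$ consist of the cells that hold at least a fraction $M^{-p}/2$ of this volume. Together they hold at least half of it, so $|D|\ge M^{p-\theta}/2$. Each $Q'\in D$ satisfies $\Phi(Q')\ge\Phi(Q)/(2M^\theta)$. End the round by applying Lemma 4.2.

After $\tau$ rounds we have $\nu\le n(1-2^{-p})^\tau<1$. The final set $J$ is therefore a basis, and it is optimal on the final cube $Q$. Moreover, $\Phi(Q)\ge\varepsilon^2/(4p^2(2M)^\tau)$. The result follows from (4.1). □

PROOF OF THEOREM 4.1. As long as the uncovered part $U$ of $\Lambda$ has volume greater than $\varepsilon\operatorname{vol}\Lambda$, add the basis given by Lemma 4.3. Since $\operatorname{vol}\Lambda\le(2p)^p$, this takes at most $(2p)^p/\omega$ steps. For fixed $p$ we have $M=O(d^2)$ and $\tau=O(\log n)$. The bound follows from $(2d)^{\log n}=n^{\log(2d)}$. □

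Applying the theorem to each piece gives the following.

COROLLARY 4.1. *Let $d\ge1$ and $0<\varepsilon<1$. Suppose that $\varphi$ is finite on a convex body $\Lambda\subset\mathbf R^p$ and has $\kappa$ full-dimensional linear pieces there. Then at most $\kappa\,\varepsilon^{-C}n^{C\log(2d)}$ bases cover all but a fraction $\varepsilon$ of the volume of $\Lambda$, where $C$ depends only on $p$.*

**5. Remarks.**

(1) The instances of Theorem 3.1 with $c=0$ are easy once bases are abandoned. Solve the LP problem at the three corners of a triangle containing $\Lambda$, and interpolate, as in Corollary 3.3 of [1]. This gives one affine formula that is optimal on all of $\Lambda$. The lower bound therefore measures the cost of insisting on basic solutions.

(2) Dual degeneracy is necessary. Without it, the set $J_0$ of Proposition 2.1 is a basis, and it covers the whole piece. Primal degeneracy plays no role. Indeed, Theorem 3.1 remains true after any sufficiently small perturbation of $b$, because the proof of (a) works for every right-hand side and an infeasible basis stays infeasible.

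(3) The points $z(w)$ have polynomial size. By Cramer's rule, a basis that is infeasible at $z(w)$ is infeasible on a disk of radius $2^{-n^{O(1)}}$ around it. So the lower bound also holds for covers that may omit a fraction $2^{-n^{O(1)}}$ of $\Lambda$, for a suitable polynomial in the exponent. In particular, the bound of Theorem 4.1 cannot be replaced by a polynomial in the input size and $\log(1/\varepsilon)$.

(4) Two questions are not settled here. The first is whether a piece always has an exact cover of quasi-polynomial size for fixed $p\ge2$. Theorem 4.1 does not give this, because of its dependence on $\varepsilon$. The second is whether polynomially many bases per piece suffice for $p=1$. Our construction uses the second parameter in an essential way, and it says nothing about the polynomial Hirsch conjecture.
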